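# Temporal Difference Learning with Boosted Trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gradient boosting can learn a value function by repeatedly adding a small multiple of a regression tree fitted to the temporal difference (TD) error. This iteration descends no loss and changes its features at every step, so neither the theory of boosting nor the on-policy theory of TD learning applies to it. We determine when it converges. With least-squares optimal trees, and in particular with stumps, it converges geometrically on every on-policy problem once the learning rate is below an explicit threshold. The threshold depends only on the discount factor $\gamma$ and on the edge $\theta$ of the trees. We prove that the largest safe learning rate is $\theta^{\chi(\gamma)+o(1)}$ as $\theta\to0$, where $\chi(\gamma)=2\arcsin\gamma/\arccos\gamma$. Greedy CART trees behave differently. For every $\gamma\in(0,1)$ and every depth at least two, we construct a finite, on-policy, realizable problem on which they are weak learners and yet the iteration diverges under every non-summable schedule of learning rates in $(0,1]$. Finally, a softmax selection among whole trees gives a guarantee that is polynomial in the horizon.

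## 1 Introduction

*Temporal difference learning* (Sutton, 1988) estimates a value function by regressing on targets computed from the current estimate. *Gradient boosting* (Friedman, 2001) builds a predictor by adding trees fitted to the current residuals. The two are easily combined by using the TD error as the residual. Versions of this scheme appear in the boosted Q-learning of Abel et al. (2016), the boosted fitted Q-iteration of Tosatto et al. (2017), and the actor-critic methods of Fuhrer et al. (2024).

The basic guarantee for TD learning is due to Tsitsiklis and Van Roy (1997). With a fixed linear representation, the algorithm converges when it is run on-policy, that is, when states are weighted by their stationary distribution. The basic guarantee for boosting is that weak learning suffices: if each tree explains a fixed fraction of the residual, however small, the squared error decreases geometrically.

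Neither proof survives the combination. The first needs a geometry that is the same at every step, whereas the leaves of a tree depend on the current error. The second needs a loss, whereas the TD error is in general not a gradient. To our knowledge, it has remained open whether on-policy TD learning with weak trees converges, even for stumps on a finite state space.

### 1.1 Boosted TD and the edge of a tree

Consider a Markov chain with transition operator $P$, stationary distribution $\mu$, reward $r$ and discount factor $\gamma\in(0,1)$. For a partition $\tau$ of the state space, let $\Pi_\tau$ denote averaging under $\mu$ within each cell. *Boosted TD* is the iteration

$$
V_0=0,\qquad V_{t+1}=V_t+\eta\,\Pi_{\tau_t}\big(r+\gamma PV_t-V_t\big), \tag{1}
$$

where $\eta\in(0,1]$ is the learning rate and $\tau_t$ is the partition of a tree fitted to the TD error $r+\gamma PV_t-V_t$.

Informally, the trees have *edge* $\theta$ if the cosine between the TD error and the fitted tree is at least $\theta$. A contraction argument proves convergence for small $\eta$ when $\theta>\gamma$ (Remark 2). For $\gamma=0.99$, this asks each tree to explain more than 98% of the squared error. Our subject is the weak learning regime $\theta\ll\gamma$.

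### 1.2 Contributions

- **Convergence with optimal trees.** If each tree is a best least-squares fit in its class, any positive edge suffices. The iteration converges geometrically for learning rates below a threshold that depends only on $\gamma$ and $\theta$ (Theorem 4). This also covers the algorithm run on a finite batch of episodes.

- **The critical learning rate.** We construct on-policy problems on which stumps diverge at a learning rate matching this threshold. Together, the two results identify the exponent $\chi(\gamma)=2\arcsin\gamma/\arccos\gamma$ (Theorem 7 and Corollary 8).

- **Divergence with CART.** For greedy trees of any depth $d\ge2$, no learning rate is safe. A single problem defeats all non-summable schedules, although supervised boosting with the same trees converges for every target (Theorem 9).

- **Softmax selection.** Drawing a whole tree with probability proportional to a power of its score allows a learning rate of order $(1-\gamma)\theta^2$, divided by the logarithm of the number of partitions (Theorem 5).

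### 1.3 Related works

Iteration (1) with $\eta=1$ is the policy evaluation case of the algorithm of Tosatto et al. (2017). Their bounds are expressed through the regression errors on the Bellman residuals, and so require accurate fits. The condition $\theta>\gamma$ appears in the analysis of feature generation by Parr et al. (2007). Bertsekas and Castañon (1989) also aggregate states according to the residual, but interleave these steps with value iteration.

Stability can be obtained by changing the algorithm. One can freeze the target while a whole ensemble is fitted, as in Ernst et al. (2005), or feed the approximation error back into later updates (Mitra et al., 2024). We study (1) unmodified. Among recent results, Wang (2026) treats infinite-dimensional linear representations, and Zozoulenko et al. (2026) analyze boosting under edge conditions when a loss is available.

For reversible chains, TD learning is a gradient method (Ollivier, 2018). For other chains, Tsitsiklis and Van Roy (1997) showed that a smooth nonlinear parametrization can diverge; see also Brandfonbrener and Bruna (2020). In numerical analysis, (1) is a greedy relaxation method for a nonsymmetric system. Such methods are understood under diagonal dominance (Frommer and Szyld, 2023), and relaxation in an adversarial order can diverge without it (Chazan and Miranker, 1969). In our counterexamples the order is produced by the tree algorithm itself.

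Several ingredients of our proofs come from elsewhere. Dagdoug et al. (2025) describe a forest as an average of orthogonal projections, with a geometry that depends on the current residual; we use this operator description. The subgradient view of stagewise fitting is developed by Freund et al. (2017). Using the best available gain as a Lyapunov function is classical for continuous-time best-response dynamics (Hofbauer and Sandholm, 2009). Their discrete counterparts can be far slower (Daskalakis and Pan, 2014). We handle discrete time with the multiplier method of Zames and Falb (1968), applied to fractional weights as in Lubich (1986). The potential in Theorem 5 is that of $p$-norm algorithms (Grove et al., 2001).

### 1.4 Outline

Section 2 sets up the framework and states the convergence results. Section 3 states the divergence results, and Section 4 discusses their scope. Proofs are given in Sections 5 and 6, with two auxiliary lemmas in the Appendix.

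### 1.5 Notation

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2=L^2(\mu)$. On the complexification, the inner product is linear in its first argument. The symbol $\oint$ denotes the average over the unit circle. We set

$$
\chi(\gamma)=\frac{2\arcsin\gamma}{\arccos\gamma}.
$$

The letters $c$ and $C$ denote positive constants that may change from line to line.

## 2 Convergence of boosted TD

### 2.1 A general framework

Let $(\mathcal S,\mu)$ be a probability space, $r\in L^2$ and $\gamma\in(0,1)$. Let $P$ be a linear operator on $L^2$ satisfying the on-policy condition

$$
\|Pf\|\le\|f\|,\qquad f\in L^2. \tag{$A_0$}
$$

The value function is $V^*=(I-\gamma P)^{-1}r$.

Let $\mathfrak T$ be a finite family of finite measurable partitions of $\mathcal S$. Each $\Pi_\tau$, $\tau\in\mathfrak T$, is an orthogonal projection. Let $\mathcal H$ be the span of their ranges, which is the space of all tree ensembles, and let $\Pi_{\mathcal H}$ be the orthogonal projection onto it. On $\mathcal H$, the operator $A=I-\gamma\Pi_{\mathcal H}P$ satisfies

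$$
\langle Af,f\rangle\ge(1-\gamma)\|f\|^2,\qquad \|Af\|\le2\|f\|. \tag{2}
$$

The *TD fixed point* is $V^\circ=A^{-1}\Pi_{\mathcal H}r$. It equals $V^*$ whenever $V^*\in\mathcal H$.

A tree depends on the TD error only through its projection $\delta_t=A(V^\circ-V_t)$ onto $\mathcal H$. Iteration (1) can therefore be written

$$
u_t=\Pi_{\tau_t}\delta_t,\qquad \delta_{t+1}=\delta_t-\eta Au_t. \tag{3}
$$

**Definition 1.** The *edge* of $\mathfrak T$ is

$$
\theta=\min_{f\in\mathcal H\setminus\{0\}}\ \max_{\tau\in\mathfrak T}\frac{\|\Pi_\tau f\|}{\|f\|}.
$$

Since $\mathcal H$ is finite-dimensional and spanned by the trees, $\theta$ lies in $(0,1]$.

**Remark 2.** For any choice of trees with $\|u_t\|\ge\theta\|\delta_t\|$, expanding (3) gives

$$
\|\delta_{t+1}\|^2\le\|\delta_t\|^2-2\eta\,(1-\gamma/\theta-2\eta)\,\|u_t\|^2 .
$$

This proves convergence for small $\eta$ if $\theta>\gamma$, and gives no guarantee otherwise.

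### 2.2 Specific models and examples

**Stationary chains.** If $P$ is a Markov operator with stationary distribution $\mu$, then $(A_0)$ follows from Jensen's inequality.

**A batch of episodes.** Let $\mathcal S$ be the set of time steps in a finite collection of complete episodes, with $\mu$ uniform. Let $Pf$ be the value of $f$ at the next step, and $0$ at the last step of an episode. The successor map is injective, so $(A_0)$ holds. Then (1) fits each tree to the observed TD errors, and $V^\circ$ is the least-squares TD solution over tree ensembles.

**Multi-step targets.** The $k$-step and $\lambda$-return versions have the same form. The discount factor becomes $\gamma^k$ or $\gamma(1-\lambda)/(1-\gamma\lambda)$, and $P$ is replaced by a convex combination of its powers.

**Optimal trees.** We say that the trees are *optimal* if $\tau_t$ maximizes $\|\Pi_\tau\delta_t\|$ over $\mathfrak T$. Equivalently, the tree minimizes the squared error. Ties may be broken arbitrarily.

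**CART (Breiman et al., 1984).** The *gain* of a split is the increase in $\|\Pi_\tau\delta_t\|^2$ that it produces. CART of depth $d$ starts from the trivial partition and, $d$ times, splits each cell using a split of largest gain. It is optimal for stumps ($d=1$), but not in general for $d\ge2$.

### 2.3 Gradient property and convergence for optimal trees

Although the TD error is not a gradient, the optimal tree is a subgradient when viewed as a function of the TD error. Define

$$
\Phi(f)=\tfrac12\max_{\tau\in\mathfrak T}\|\Pi_\tau f\|^2,\qquad f\in\mathcal H.
$$

**Lemma 3.** *For optimal trees, $\Phi(f)\ge\Phi(\delta_t)+\langle u_t,f-\delta_t\rangle$ for all $f\in\mathcal H$. Consequently, for all integers $k\ge1$ and $T\ge0$,*

$$
\eta\sum_{\substack{0\le s<t\le T\\ t-s\le k}}\langle Au_s,u_t\rangle\le\frac k2\,\|u_0\|^2. \tag{4}
$$

In continuous time, this property would make $\Phi(\delta_t)$ decrease by (2). In discrete time it only bounds the increment of $\Phi$ by $-\eta\langle Au_t,u_{t+1}\rangle$. That quantity can be positive however small $\eta$ is, because consecutive trees need not be close. We therefore use (4) at all lags simultaneously.

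**Theorem 4.** *Assume $(A_0)$ and let the trees be optimal. Choose $a\in(0,1)$ such that $\kappa=\cos(a\pi/2)-\gamma>0$, and suppose that*

$$
\eta\le(\kappa/24)^{1/a}\,\theta^{\,2/a-2}. \tag{$A_1$}
$$

*Then, with $N=10/(\kappa\eta\theta^2)$,*

$$
\|V_t-V^\circ\|^2\le\frac{N}{(1-\gamma)^2\theta^2}\Big(1-\frac1N\Big)^t\|r\|^2,\qquad t\ge0 .
$$

As $a$ increases to $\frac2\pi\arccos\gamma$, the exponent $2/a-2$ decreases to $\chi(\gamma)$. The proof uses the edge only through the inequalities $\|u_t\|\ge\theta\|\delta_t\|$, so $\theta$ may be replaced by any bound valid along the trajectory.

### 2.4 Softmax selection of whole trees

Dombry and Duchamps (2024) randomize each split with a softmax rule. We apply such a rule to the whole tree, which preserves the gradient property. Fix $p\ge2$ and, as long as $\delta_t\neq0$, draw $\tau_t=\tau$ with probability proportional to $\|\Pi_\tau\delta_t\|^{p-2}$, with the convention $0^0=1$.

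**Theorem 5.** *Assume $(A_0)$ and set $\theta_p=|\mathfrak T|^{-1/p}\theta$. If $\eta\le(1-\gamma)\theta_p^2/(4(p-1))$, then*

$$
\mathbb E\|V_t-V^\circ\|^2\le\frac{\big(1-\eta(1-\gamma)\theta_p^2\big)^t}{(1-\gamma)^2\theta_p^2}\,\|r\|^2,\qquad t\ge0 .
$$

For $p=2+\log|\mathfrak T|$, we have $\theta_p\ge\theta/e$.

## 3 Divergence of boosted TD

An *instance* consists of a finite Markov chain with strictly positive transition probabilities, its stationary distribution $\mu$, a reward, and finitely many binary features on which trees may split. Every instance satisfies $(A_0)$. It is *complete* if the stumps span $L^2$, in which case $V^\circ=V^*$. In this section and in Section 6, we write $A=I-\gamma P$ and $\delta_t=A(V^*-V_t)$.

### 3.1 A chain with long-range interactions between features

Both counterexamples use features arranged on a cycle. An update along one feature lowers the correlation of the TD error with all the preceding ones.

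**Proposition 6.** *Let $\gamma\in(0,1)$ and $0<b<\frac2\pi\arcsin\gamma$. There is $c=c(\gamma,b)\in(0,1/2]$ such that, for every $n\ge4$, there are numbers $1\ge w_1\ge\dots\ge w_{n-1}$ with*

$$
w_{n-1}\ge c\,n^{b-1},\qquad \sum_{k=1}^{n-1}w_k\le\frac{2n}{b}\,w_{n-1}, \tag{5}
$$

*and with the following property. For every $\sigma\in(0,c/\log n]$, there is a finite chain with positive transition probabilities and stationary masses at least $cn^{-5}$, carrying linearly independent, centered, $\{\pm1\}$-valued functions $g_0,\dots,g_{n-1}$. With the convention $g_{i+n}=-g_i$, they satisfy*

$$
\langle Ag_{i+k},g_i\rangle=v_k,\qquad i\in\mathbb Z,\quad 0\le k<n, \tag{6}
$$

*where $v_k=\sigma w_k$ for $k\ge1$, and $v_0\in[3/4,1)$ depends continuously on $\sigma$.*

### 3.2 The critical learning rate

**Theorem 7.** *Let $\gamma\in(0,1)$ and $0<\chi'<\chi(\gamma)$. There is $C=C(\gamma,\chi')$ such that, for every $\eta\in(0,1]$, there is a complete instance with the following properties.*

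*i) The edge $\theta$ of the stumps satisfies $\eta\le C\theta^{\chi'}$.*

*ii) Boosted TD with optimal stumps and learning rate $\eta$ meets no ties, and $\|V_t-V^*\|$ grows exponentially.*

Let $\eta_c(\theta,\gamma)$ be the supremum of those $\eta_0\le1$ such that boosted TD with optimal trees converges for all $\eta\le\eta_0$, on all problems satisfying $(A_0)$ with edge at least $\theta$.

**Corollary 8.** *For every $\gamma\in(0,1)$,*

$$
\lim_{\theta\to0}\frac{\log\eta_c(\theta,\gamma)}{\log\theta}=\frac{2\arcsin\gamma}{\arccos\gamma}.
$$

### 3.3 Greedy trees

By Theorem 4, each instance of Theorem 7 is repaired by lowering the learning rate. For deeper CART trees this remedy fails.

**Theorem 9.** *For every $\gamma\in(0,1)$ and $d\ge2$, there is a complete instance on which boosted TD with CART of depth $d$ satisfies $\|V_t\|\to\infty$. This holds for every sequence of learning rates $\eta_t\in(0,1]$ with $\sum_t\eta_t=\infty$, and for every tie-breaking rule.*

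A CART tree refines an optimal stump. On a complete instance it therefore has a positive edge on every function, and supervised boosting with a constant learning rate in $(0,1]$ converges geometrically. Optimal trees of depth $d$ also converge on this instance, by Theorem 4. The divergence thus requires both bootstrapping and greedy growth.

## 4 Discussion

In supervised boosting, a tree that achieves a constant fraction of the optimal score only changes the constant in the rate. Theorems 4 and 9 show that for TD learning the same approximation can turn convergence into divergence.

The cost of a long horizon appears in the exponent:

| $\gamma$ | $1/2$ | $1/\sqrt2$ | $0.9$ | $0.99$ |
|---|---|---|---|---|
| $\chi(\gamma)$ | $1$ | $2$ | $\approx 5.0$ | $\approx 20.2$ |

As $\gamma\to1$, we have $\chi(\gamma)\sim\pi/\sqrt{2(1-\gamma)}$. As $\gamma\to0$, the exponent vanishes, in agreement with supervised boosting. Multi-step targets improve the exponent in Theorem 4 by reducing the effective discount factor.

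These are worst-case statements. The counterexamples are designed for the purpose and do not indicate how often divergence occurs in practice. The exponent in Corollary 8 is sharp, but we make no such claim for the constant in $(A_1)$. The convergence theorems concern policy evaluation on a population or a fixed batch, and do not treat fresh samples at each step or control. The counterexamples do apply to control, as problems with a single action.

## 5 Proofs related to Section 2

**Proof of Lemma 3.** Since $\Pi_{\tau_t}$ is an orthogonal projection,

$$
\Phi(f)\ge\tfrac12\|\Pi_{\tau_t}f\|^2\ge\langle u_t,f\rangle-\tfrac12\|u_t\|^2 .
$$

We have $\langle u_t,\delta_t\rangle=\|u_t\|^2=2\Phi(\delta_t)$, which gives the first claim. Taking $f=\delta_{(t-k)_+}$ and using (3),

$$
\eta\sum_{(t-k)_+\le s<t}\langle Au_s,u_t\rangle\le\Phi(\delta_{(t-k)_+})-\Phi(\delta_t).
$$

Sum over $0\le t\le T$. Since $\Phi\ge0$, the right-hand sides add up to at most $k\Phi(\delta_0)$. ∎

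**Proof of Theorem 4.** Put $\varepsilon=\eta\theta^2$ and $\lambda=1-\varepsilon\in(0,1)$. Assumption $(A_1)$ reads $\varepsilon^a\theta^{-2}\le\kappa/24$.

Fix $T\ge0$. For a sequence $(x_t)$ in $\mathcal H$, write $\hat x(z)=\sum_{t=0}^Tx_tz^t$. If $K(z)=\sum_{j\ge0}k_jz^j$ has summable real coefficients, Parseval's identity gives

$$
\sum_{0\le s\le t\le T}k_{t-s}\langle x_s,u_t\rangle=\oint K\,\langle\hat x,\hat u\rangle . \tag{7}
$$

Let $W(z)=(1-\lambda z)^{-a}=\sum_{k\geq 0}\omega_kz^k$, and define

$$
E=\sum_{t=0}^T\|u_t\|^2,\qquad E_0=\frac{\|u_0\|^2}{\varepsilon},\qquad M=\oint|W|\,\|\hat u\|^2,\qquad m=\varepsilon^a\theta^{-2}M .
$$

*Step 1: optimality bounds $m$.* We have $\omega_0=1$ and $\omega_{k+1}/\omega_k=\lambda(k+a)/(k+1)<1$, while $\sum_k\omega_k=\varepsilon^{-a}$. Multiply (4) by $\omega_k-\omega_{k+1}\ge0$ and sum over $k\ge1$. Adding the diagonal terms, which are bounded using (2), we obtain

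$$
\sum_{0\le s\le t\le T}\omega_{t-s}\langle Au_s,u_t\rangle\le2E+\frac{\|u_0\|^2}{2\eta}\,\varepsilon^{-a}. \tag{8}
$$

On the unit circle, $1-\lambda z$ has positive real part, so $|\arg W|\le a\pi/2$. By $(A_0)$,

$$
\operatorname{Re}\big(W\langle A\hat u,\hat u\rangle\big)\ge(\operatorname{Re}W-\gamma|W|)\,\|\hat u\|^2\ge\kappa\,|W|\,\|\hat u\|^2 .
$$

By (7), the left-hand side of (8) is therefore at least $\kappa M$. Multiplying by $\varepsilon^a\theta^{-2}/\kappa$ and using $(A_1)$ gives

$$
m\le\frac{E}{12}+\frac{E_0}{2\kappa}. \tag{9}
$$

*Step 2: the edge bounds $E$.* Write (3) as $\delta_{t+1}=\lambda\delta_t+(\varepsilon\delta_t-\eta Au_t)$ and iterate. Since $E=\sum_{t\le T}\langle\delta_t,u_t\rangle$,

$$
E=\sum_{t=0}^T\lambda^t\langle\delta_0,u_t\rangle+\sum_{0\le s<t\le T}\lambda^{t-1-s}\langle\varepsilon\delta_s-\eta Au_s,\,u_t\rangle .
$$

Optimality of $u_0$ gives $\langle\delta_0,u_t\rangle=\langle\Pi_{\tau_t}\delta_0,u_t\rangle\le\|u_0\|\|u_t\|$. By the Cauchy–Schwarz inequality, the first sum is at most $\sqrt{EE_0}$.

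For the second sum, apply (7) with $K(z)=z/(1-\lambda z)$. On the unit circle $|1-\lambda z|\ge\varepsilon$, so

$$
|K|\le\varepsilon^{a-1}|W|,\qquad |K|^2\le\varepsilon^{a-2}|W|.
$$

Moreover $\oint\|\hat\delta\|^2\le\theta^{-2}E$. The second sum is thus at most

$$
\varepsilon\,(\theta^{-2}E)^{1/2}(\varepsilon^{a-2}M)^{1/2}+2\eta\,\varepsilon^{a-1}M=\sqrt{Em}+2m .
$$

Using $\sqrt{Ex}\le E/4+x$ twice, we find $E\le2E_0+6m$. Together with (9), this yields

$$
E\le(4+6/\kappa)E_0\le N\|u_0\|^2 .
$$

*Step 3: geometric decay.* Let $T\to\infty$, and apply the same bound to the trajectory started at time $t$. The tails $R_t=\sum_{s\ge t}\|u_s\|^2$ satisfy $R_t\le N\|u_t\|^2=N(R_t-R_{t+1})$. Hence

$$
\|u_t\|^2\le R_t\le(1-1/N)^t\,N\|u_0\|^2.
$$

We conclude using $\|u_0\|\le\|r\|$ and $(1-\gamma)\|V_t-V^\circ\|\le\|\delta_t\|\le\|u_t\|/\theta$. ∎

**Proof of Theorem 5.** Let $\operatorname{av}$ denote the average over $\tau\in\mathfrak T$. Set $J(f)=(\operatorname{av}\|\Pi_\tau f\|^p)^{1/p}$ and $\Phi_p=J^2/2$. Then $\theta_p\|f\|\le J(f)\le\|f\|$ on $\mathcal H$. The function $\Phi_p$ is $C^1$, and $C^2$ away from $0$, with

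$$
\nabla\Phi_p(f)=J(f)^{2-p}\operatorname{av}\big(\|\Pi_\tau f\|^{p-2}\,\Pi_\tau f\big).
$$

In particular $\langle\nabla\Phi_p(f),f\rangle=J(f)^2$, so $\|\nabla\Phi_p(f)\|\ge\theta_pJ(f)$.

The second derivative of $J^p$ in a unit direction is at most $p(p-1)\operatorname{av}\|\Pi_\tau f\|^{p-2}\le p(p-1)J(f)^{p-2}$. Since $x\mapsto x^{2/p}$ is concave, the second derivative of $\Phi_p$ is at most $p-1$.

Condition on $\delta_t\neq0$, write $J=J(\delta_t)$, and let $Z=J^{p-2}/\operatorname{av}\|\Pi_\tau\delta_t\|^{p-2}$. Jensen's inequality gives $Z\ge1$. The selection rule gives $\mathbb Eu_t=Z\nabla\Phi_p(\delta_t)$ and $\mathbb E\|u_t\|^2=ZJ^2$. By Taylor's formula and (2),

$$
\mathbb E\,\Phi_p(\delta_{t+1})\le\tfrac12J^2-\eta Z(1-\gamma)\theta_p^2J^2+2(p-1)\eta^2ZJ^2\le\big(1-\eta(1-\gamma)\theta_p^2\big)\Phi_p(\delta_t).
$$

Iterating and comparing $J$ with $\|\cdot\|$ proves the claim. ∎

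## 6 Proofs related to Section 3

**Proof of Proposition 6.** Constants depend only on $\gamma$ and $b$.

*The weights.* Let $\nu$ be the $\mathrm{Beta}(b,1-b)$ distribution. Its moments $\bar w_k=\binom{k+b-1}{k}$ are the Taylor coefficients of $(1-z)^{-b}$. Define

$$
w_k=\int_0^1\frac{x^k}{1+x^n}\,\nu(\mathrm dx),\qquad 0\le k<n .
$$

This sequence decreases, and $\bar w_k/2\le w_k\le\bar w_k\le1$. Since $\bar w_{n-1}\ge cn^{b-1}$ and $\sum_{k<n}\bar w_k=\frac{n-1+b}{b}\bar w_{n-1}$, we get (5).

Let $\mathcal Z=\{z\in\mathbb C:z^n=-1\}$. For $z\in\mathcal Z$, summing a geometric series gives

$$
\sum_{k<n}w_kz^k=\int\frac{\nu(\mathrm dx)}{1-xz}=(1-z)^{-b}.
$$

By Fourier inversion,

$$
w_k=\frac1n\sum_{z\in\mathcal Z}(1-z)^{-b}z^{-k},\qquad 0\le k<n. \tag{10}
$$

*A spectral decomposition.* The number $1-\gamma e^{-\mathrm i\arccos\gamma}$ has argument $\arcsin\gamma>b\pi/2$. By continuity, we can fix $\alpha\in(0,1)$, an integer $n_0\ge3$, and a multiple $\beta\in(0,\pi/2)$ of $2\pi/n_0$, such that $\xi=1-\gamma\alpha e^{-\mathrm i\beta}$ has argument larger than $b\pi/2$.

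Since $|\arg(1-z)^{-b}|\le b\pi/2$, each $(1-z)^{-b}$ is a unique nonnegative combination of $\xi$ and $\bar\xi$. Conjugation shows that it has the form

$$
(1-z)^{-b}=p_z\xi+p_{\bar z}\bar\xi,\qquad p_z\ge0 .
$$

By (10) with $k=0$, the average $n^{-1}\sum_zp_z=w_0/(2\operatorname{Re}\xi)$ is positive and at most $C$. For signs $\epsilon_z$, put

$$
\psi(j)=n^{-1/2}\sum_{z\in\mathcal Z}\epsilon_z\sqrt{p_z}\,z^{-j},\qquad j\in\mathbb Z,
$$

so that $\psi(j+n)=-\psi(j)$. By Hoeffding's inequality and a union bound, some choice of signs gives $\max_j|\psi(j)|\le C\sqrt{\log n}$. We fix such a choice.

*The hidden chain.* The hidden state is $(\varphi,j)$, where $\varphi$ is a multiple of $2\pi/n_0$ modulo $2\pi$ and $0\le j<n$. With probability $\alpha$ it moves to $(\varphi-\beta,j)$. Otherwise it is redrawn uniformly. The uniform distribution is stationary. Define

$$
m_i(\varphi,j)=2\sqrt\sigma\,\operatorname{Re}\big(e^{\mathrm i\varphi}\psi(j+i)\big),\qquad i\in\mathbb Z .
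$$

These functions are centered, $m_{i+n}=-m_i$, and $|m_i|\le1/2$ for $\sigma\le c/\log n$. Moreover $Am_i=2\sqrt\sigma\operatorname{Re}(\xi e^{\mathrm i\varphi}\psi(j+i))$. Averaging over $\varphi$ and then over $j$, we find for $0\le k<n$

$$
\langle Am_{i+k},m_i\rangle=2\sigma\operatorname{Re}\Big(\frac\xi n\sum_zp_zz^{-k}\Big)=\frac\sigma n\sum_z(p_z\xi+p_{\bar z}\bar\xi)z^{-k}=\sigma w_k .
$$

Similarly, $\langle Pm_i,m_i\rangle=\alpha\cos\beta\,\|m_i\|^2$ and $\|m_i\|^2=2\sigma n^{-1}\sum_zp_z\in(0,1/4]$.

*The binary features.* For each hidden state, Lemma 10 provides a finite probability space carrying pairwise uncorrelated signs $g_0,\dots,g_{n-1}$ with means $m_0,\dots,m_{n-1}$. The full state consists of the hidden state and a point of this space, drawn afresh after each hidden transition. All transition probabilities are positive, and stationary masses are at least $cn^{-5}$.

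We have $Pg_i=Pm_i$, so $\langle Pg_{i'},g_i\rangle=\langle Pm_{i'},m_i\rangle$. Also $\langle g_{i'},g_i\rangle=\langle m_{i'},m_i\rangle$ whenever $i'\not\equiv i\pmod n$. This proves (6), with $v_0=1-\gamma\alpha\cos\beta\,\|m_i\|^2$. The Gram matrix of the $g_i$ is that of the $m_i$ plus a positive diagonal, so the $g_i$ are linearly independent. ∎

Let $G$ denote the span of the $g_i$. Since $\langle AV,V\rangle>0$ for $V\neq0$,

$$
\text{the map }\ V\in G\mapsto\big(\langle AV,g_i\rangle\big)_{0\le i<n}\in\mathbb R^n\ \text{ is a bijection.} \tag{11}
$$

**Proof of Theorem 7.** Choose $b<\frac2\pi\arcsin\gamma$ with $2b/(1-b)>\chi'$. We apply Proposition 6, and first use only the features $g_i$.

*Choice of parameters.* Let $n\ge4$ be the least integer with $\eta(c/\log n)\sum_{k\ge1}w_k\ge3$. By (5),

$$
n\le C\big(\eta^{-1}\log(e/\eta)\big)^{1/b}.
$$

Put $\rho=1+b/(4n)$, so that $\rho^n<2$. We choose $\sigma\in(0,c/\log n]$ such that

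$$
\eta\sum_{k=0}^{n-1}v_k\rho^k=1+\rho^n. \tag{12}
$$

This is possible by continuity: the left-hand side is below $2$ for small $\sigma$, and at least $3$ for $\sigma=c/\log n$. Since $\eta v_0\le1$, (12) implies $\eta\sigma\sum_{k\ge1}w_k\ge1$. By (5), $\eta v_k\ge b/(2n)>\rho-1$ for all $k$.

Define $c_k=1-\eta\sum_{j<k}v_j\rho^j$ for $0\le k\le n$. Then $c_0=1$ and $c_n=-\rho^n$. The sequence $c_k+\rho^k$ has increments $\rho^k(\rho-1-\eta v_k)<0$ and ends at $0$. Since also $c_k<1$ for $k\ge1$,

$$
|c_k|<\rho^k,\qquad 0<k<n. \tag{13}
$$

*The trajectory.* We claim that, for a suitable reward,

$$
\langle\delta_t,g_{t-k}\rangle=\rho^{t-k}c_k,\qquad t\ge0,\quad 0\le k<n. \tag{14}
$$

By (11), we can choose $V^*\in G$ and $r=AV^*$ so that (14) holds at $t=0$. Suppose that it holds at time $t$ and that $V_t\in G$. Then $\delta_t$ is centered, and the stump on $g_i$ is $\langle\delta_t,g_i\rangle g_i$. By (13), the unique optimal stump is $u_t=\rho^tg_t$. By (6),

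$$
\langle\delta_{t+1},g_{t-k}\rangle=\rho^{t-k}(c_k-\eta v_k\rho^k)=\rho^{t-k}c_{k+1}.
$$

For $k=n-1$, this says that $\langle\delta_{t+1},g_{t+1}\rangle=\rho^{t+1}$. Thus (14) holds at time $t+1$. In particular, $2\|V_t-V^*\|\ge\|\delta_t\|\ge\rho^t$.

*The edge.* Let $e_t=V^*-V_t\in G$. By (14) and (11), $e_{t+n}=-\rho^ne_t$. Hence

$$
(1+\rho^n)e_t=e_t-e_{t+n}=\eta\sum_{j<n}\rho^{t+j}g_{t+j}.
$$

All correlations $|\langle\delta_t,g_i\rangle|$ are at most $\rho^t$, so $\langle\delta_t,e_t\rangle\le\eta n\rho^{2t}$. Since $\delta_t=Ae_t$, the bounds (2) give

$$
\|\delta_t\|^2\le\frac{4\eta n}{1-\gamma}\,\rho^{2t}.
$$

Apply Lemma 11 with $q=\lceil4\eta n/(1-\gamma)\rceil+2$. Every added feature has gain less than $\rho^{2t}$ at time $t$, so the trajectory is unchanged. The enlarged instance is complete, and its edge satisfies

$$
\theta^{-2}\le C(1+\eta n)\log n\le C\eta^{-(1-b)/b}\big(\log(e/\eta)\big)^{1+1/b}\le C\eta^{-2/\chi'} .
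$$

This proves i). ∎

**Proof of Corollary 8.** Theorem 4 gives $\eta_c(\theta,\gamma)\ge c\,\theta^{\chi''}$ for every $\chi''>\chi(\gamma)$. Conversely, let $0<\chi'<\chi(\gamma)$, and let $\theta$ be so small that $\eta=C\theta^{\chi'}\le1$, with $C$ from Theorem 7. The instance associated with this $\eta$ has edge at least $\theta$, so $\eta_c(\theta,\gamma)\le C\theta^{\chi'}$. Let $\chi'$ and $\chi''$ tend to $\chi(\gamma)$. ∎

**Proof of Theorem 9.** We hide each $g_i$ at depth $d$, behind a root split of its own. The dynamics make CART keep the same root until the correlation with $g_i$ is nearly exhausted, and then move to the next root. A run of small steps thus acts as one large step.

*Step 1: the instance.* Fix $0<b<\frac2\pi\arcsin\gamma$, and apply Proposition 6 with $\sigma=c/\log n$. Denote the resulting chain by $(P_0,\mu_0)$ and its state by $z$, and put $A_0=I-\gamma P_0$. Set

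$$
\varepsilon=v_{n-1}/14,\qquad\rho=1+4\varepsilon .
$$

By (5), $\varepsilon\ge cn^{b-1}/\log n$. We may therefore fix $n$ so large that

$$
\rho^{-(n-1)}\le\varepsilon. \tag{15}
$$

Add to the state signs $x_{i,l}$, for $0\le i<n$ and $1\le l<d$. Put $X_i=\sum_{l}l\,x_{i,l}$ and $X_{i+n}=-X_i$. Let $(g_i^*)$ be the basis of $G$ dual to $(g_i)$. The transition probability from $(z,x)$ to $(z',x')$ is

$$
2^{-n(d-1)}\Big[P_0(z,z')+\frac\zeta\gamma\,\mu_0(z')\sum_{i=0}^{n-1}g_i^*(z')\big(X_i(x)+\varepsilon v_0X_{i+1}(x)\big)\Big].
$$

Here $\zeta\in(0,1-v_0)$ is small enough that all these numbers are positive. They sum to one because the $g_i^*$ are centered. The product of $\mu_0$ and the uniform distribution on $x$ is stationary because the $X_i$ are centered. For all $i\in\mathbb Z$,

$$
Ag_i=A_0g_i-\zeta(X_i+\varepsilon v_0X_{i+1}),\qquad AX_i=X_i. \tag{16}
$$

The features are, for $0\le i<n$,

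$$
h_{i,1}=x_{i,1},\qquad h_{i,l}=x_{i,l-1}x_{i,l}\quad(1<l<d),\qquad h_{i,d}=x_{i,d-1}\,g_i .
$$

All the TD errors below have the form

$$
\delta=F(z)+\zeta\sum_{i=0}^{n-1}s_iX_i,\qquad F\in A_0G .
$$

We put $y_i=\langle F,g_i\rangle$ and extend both sequences by $y_{i+n}=-y_i$ and $s_{i+n}=-s_i$. By (11), we can choose the reward $r=\delta_0$ so that

$$
y_0=\dots=y_{n-1}=1,\qquad s_0=\varepsilon/\rho,\qquad s_1=\dots=s_{n-1}=0 .
$$

*Step 2: the tree grown by CART.* Consider the root, or a cell $B$ obtained by fixing $x_{i,1},\dots,x_{i,l-1}$ for some $2\le l\le d$. Every feature $h$ that is not constant on the cell is balanced there, and its gain is $\mu(B)\,\mathbb E[\delta h\mid B]^2$.

At the root, the conditional expectation equals $\zeta s_j$ for $h=h_{j,1}$ and vanishes for the other features. CART thus selects an index $i$ maximizing $|s_i|$. At level $l\ge2$ below this root, the absolute value of the conditional expectation is

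- $l\zeta|s_i|$ for $h=h_{i,l}$, if $l<d$;
- $|y_i|$ for $h=h_{i,d}$, if $l=d$;
- $\zeta|s_j|$ for $h=h_{j,1}$ with $j\ne i$;
- $0$ for every other nonconstant feature.

Suppose that $|y_i|>\zeta|s_i|>0$. Then CART splits on $h_{i,1},\dots,h_{i,d}$ in this order, and returns $y_ig_i+\zeta s_iX_i$. We call this *tree $i$*. By (16) and (6), a step with tree $i$ and learning rate $\eta$ makes the simultaneous changes

$$
\begin{aligned}
y_{i-k}&\leftarrow y_{i-k}-\eta v_ky_i\qquad(0\le k<n),\\
s_i&\leftarrow(1-\eta)s_i+\eta y_i,\\
s_{i+1}&\leftarrow s_{i+1}+\varepsilon\eta v_0y_i,
\end{aligned} \tag{17}
$$

and leaves the other $s_j$ unchanged.

*Step 3: stages.* We show by induction that the run consists of finite stages $i=0,1,2,\dots$, where stage $i$ uses only tree $i$. Let $Y_i,S_i$ be the values of $y_i,s_i$ at the start of stage $i$, and $R_i,L_i$ their values at its end. Let $U_i=(Y_i-R_i)/v_0$, which is the sum of $\eta y_i$ over the stage.

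The induction hypothesis is that, at the start of stage $i$, CART selects root $i$ and

$$
0<S_i\le\varepsilon Y_i/\rho,\qquad Y_j\ge\rho Y_{j-1}\quad(1\le j\le i), \tag{18}
$$

while the completed stages $0\le j<i$ satisfy

$$
0<R_j\le\varepsilon Y_j,\qquad 0\le L_j\le\varepsilon Y_j. \tag{19}
$$

This holds for $i=0$, with $Y_0=1$.

Write $Y=Y_i$ and $S=S_i$, and let $y,s,s'$ be the current values of $y_i,s_i,s_{i+1}$. Under (17), $y$ decreases and stays positive, and $s$ stays positive. The inequality $s\le y/(1-v_0)$ holds initially and is preserved, because

$$
(1-\eta)\frac y{1-v_0}+\eta y=\frac{(1-\eta v_0)y}{1-v_0}.
$$

Hence $y>\zeta s>0$, and CART grows tree $i$ for as long as it selects root $i$.

After at least one step of the stage, let $\Lambda<1$ be the product of the factors $1-\eta$ used in the stage. Then (17) gives

$$
y\ge\Lambda Y,\qquad s\ge\Lambda S+(1-\Lambda)y,\qquad s'=\varepsilon(Y-y)-L. \tag{20}
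$$

Here $L=L_{i+1-n}$ if $i+1\ge n$, and $L=0$ otherwise. By (15), (18) and (19), $0\le L\le\varepsilon^2Y$.

If $y>S$, then $s>S$. If $y\le\varepsilon Y$, which includes the case $y\le S$, then

$$
s'\ge\varepsilon(1-2\varepsilon)Y>\varepsilon Y/\rho\ge S. \tag{21}
$$

So $\max(s,s')>S$ in all cases. Since root $i$ was selected at the start of the stage, all the other $|s_j|$ are at most $S$, and $s'\ge-S$. The next root is therefore $i$ or $i+1$, and in the second case $s'\ge s$.

The stage is finite. Otherwise $\sum_t\eta_t=\infty$ would force $y\to0$, hence $s\to0$, and (21) would eventually give $s'>s$. At the end of the stage, (20) yields

$$
\varepsilon(Y-y)\ge s'\ge s\ge(1-y/Y)\,y .
$$

Thus $y\le\varepsilon Y$ and $s\le\varepsilon Y$, which is (19) for $j=i$. By (21), we also have

$$
\varepsilon(1-2\varepsilon)Y_i\le S_{i+1}\le\varepsilon Y_i. \tag{22}
$$

*Step 4: growth.* To obtain (18) for $i+1$, it remains to prove $Y_{i+1}\ge\rho Y_i$. With the conventions $U_j=0$ and $R_j=-1$ for $j<0$, (17) gives

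$$
Y_i=-R_{i-n}+\sum_{k=1}^{n-1}v_{n-k}U_{i-k},
$$

and the same formula holds for $Y_{i+1}$. Since $(v_k)$ is nonincreasing,

$$
Y_{i+1}-Y_i\ge v_{n-1}U_i+\big(R_{i-n}-R_{i+1-n}-v_1U_{i+1-n}\big).
$$

By (19), $U_i\ge Y_i/2$, so the first term is at least $7\varepsilon Y_i$. The bracket vanishes if $i+1<n$. Otherwise, each of its three terms is at least $-Y_{i+1-n}$, which is at least $-\varepsilon Y_i$ by (15). Hence $Y_{i+1}\ge(1+4\varepsilon)Y_i$, and the induction is complete.

*Step 5: conclusion.* In this step, constants may depend on the instance but not on the learning rates or the tie-breaking rule. Since $v_kU_j\le Y_j$ for all $k$ and all $j\ge0$, we have $Y_{i+1}\le nY_i$. During stage $i$, we likewise have $|y_j|\le nY_i$ and $|s_j|\le Y_i$ for all $j$. By (11), $\|\delta\|\le CY_i$ throughout the stage.

On the other hand, $\max_j|s_j|\ge S_i\ge cY_i$ throughout the stage, by (22). Thus $\|\delta\|\ge cY_i\ge c\rho^i$, and $\|V_t\|\to\infty$.

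Finally, every split selected by CART has gain at least $2^{-d}\zeta^2S_i^2\ge c\|\delta\|^2$. Lemma 11 with $q$ large enough makes the instance complete without changing any of these splits. ∎

## Appendix: Auxiliary lemmas

**Lemma 10.** *Let $n\ge4$ and $m_0,\dots,m_{n-1}\in[-1/2,1/2]$. There is a finite probability space, with all masses at least $\frac12(20n)^{-4}$, carrying pairwise uncorrelated signs $g_i$ with means $m_i$.*

**Proof.** Take a prime $\ell\in[10n,20n]$ and a uniformly random polynomial $Q$ of degree at most $3$ over $\mathbb F_\ell$. The values $Q(0),\dots,Q(n-1)$ are uniform and 4-wise independent. Choose $g_i$ to be a $\{\pm1\}$-valued function of $Q(i)$ whose mean $\tilde m_i$ satisfies $|\tilde m_i-m_i|\le1/\ell$. Put

$$
D_i=(m_i-\tilde m_i)\,\frac{g_i-\tilde m_i}{1-\tilde m_i^2},\qquad D=1+\sum_iD_i+\sum_{i<j}D_iD_j .
$$

Since $|D_i|\le3/\ell\le0.3/n$, we have $D\ge1/2$. By 4-wise independence, $\mathbb ED=1$ and, for $i\ne j$,

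$$
\mathbb E[D(g_i-\tilde m_i)]=m_i-\tilde m_i,\qquad
\mathbb E[D(g_i-\tilde m_i)(g_j-\tilde m_j)]=(m_i-\tilde m_i)(m_j-\tilde m_j).
$$

The uniform distribution reweighted by $D$ has the required properties. ∎

**Lemma 11.** *Consider an instance on $\mathcal S$ with smallest stationary mass $\mu_{\min}$, and let $q\ge2$. Append to the state a coordinate that is redrawn uniformly from $\{1,\dots,q\}$ at each transition. Add the indicators of all sets $B\times\{j\}$, $B\subset\mathcal S$, as features.*

*i) If a function $f$ and a cell do not depend on the new coordinate, then splitting the cell on an added feature has gain at most $\|f\|^2/(q-1)$.*

*ii) The new instance is complete, and its stumps have edge $\theta$ with $\theta^{-2}\le q\,(1+2\log(1/\mu_{\min}))$.*

**Proof.** For i), let $\Gamma$ be the cell, $\bar f$ the mean of $f$ on it, and $\Gamma'=\Gamma\cap(B\times\{j\})$, which we may assume nonempty. The gain is

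$$
\frac{\big(\int_{\Gamma'}(f-\bar f)\,\mathrm d\mu\big)^2}{\mu(\Gamma')\,\big(1-\mu(\Gamma')/\mu(\Gamma)\big)} .
$$

We have $\mu(\Gamma')/\mu(\Gamma)\le1/q$. By the Cauchy–Schwarz inequality, the numerator is at most $\mu(\Gamma')\|f\|^2/q$. This proves i).

For ii), let $f\ne0$ be any function on the enlarged space. Choose $j$ such that $F=f(\cdot,j)$ satisfies $\|F\|\ge\|f\|$, where integrals of $F$ are taken on $\mathcal S$. Define $K>0$ by

$$
K^2=\max_{\emptyset\neq B\subset\mathcal S}\frac{\big(\int_BF\,\mathrm d\mu\big)^2}{\mu(B)}.
$$

Testing on level sets gives $\mu(|F|>x)\le2K^2/x^2$, and testing on singletons gives $|F|\le K/\sqrt{\mu_{\min}}$. Therefore

$$
\|F\|^2\le K^2+\int_K^{K/\sqrt{\mu_{\min}}}\frac{4K^2}{x}\,\mathrm dx=K^2\big(1+2\log(1/\mu_{\min})\big).
$$

For a maximizing set $B$, the stump $\tau$ on $B\times\{j\}$ satisfies $\|\Pi_\tau f\|^2\ge K^2/q$. This gives the bound on the edge. It also shows that no nonzero function is orthogonal to all stumps, so the instance is complete. ∎
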